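# Sharp separation thresholds for directional quantile classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large a location shift must be for the directional quantile classifier with random directions to have vanishing misclassification rate. For the median we give a finite-sample bound that needs no moment or mixing condition, and we show that the resulting separation rate is sharp. For every other quantile level the worst-case threshold is logarithmic, and we find its exact constant. If the norm of the noise concentrates and the training samples have equal size, every level attains the minimax boundary among all rules based on the same projections. No relation between the dimension, the sample size and the number of directions is imposed.

## 1. Introduction

Quantile-based classification goes back to the componentwise median rule of Hall, Titterington and Xue (2009), which Hennig and Viroli (2016) extended to general levels. Both papers prove that the error vanishes in high dimension under mixing conditions. Berrettini, Hennig and Viroli (2025) allow a different level for each variable, with theory in fixed dimension.

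Farcomeni, Geraci and Viroli (2022), henceforth FGV, replaced the $p$ coordinates by projections on $S$ directions. Their Theorem 3 asserts that this directional quantile classifier (DQC) is asymptotically error-free for a location shift $\delta$. (We follow the arXiv version.) With training samples of size about $n$, they assume $S\gtrsim n$, bounded variances, an identifiability condition, and a fixed separation along a proportion of the directions much larger than $n^{-1/2}$. For a uniform direction $u$ we have $P(|u^\top\delta|>\epsilon)\le2\exp\{-p\epsilon^2/(2\|\delta\|^2)\}$. At the median, their last assumption therefore requires $\|\delta\|^2\gtrsim p/\log n$. We know of no later improvement for this classifier.

Much smaller shifts are known to suffice for centroid rules (Hall and Pham, 2010). For isotropic sub-Gaussian noise the minimax boundary is $\|\delta\|^2\gg1+\sqrt{p/n}$; see Minsker, Ndaoud and Shen (2021), who also treat general covariances.

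In this paper we find the thresholds of the DQC itself, with matching lower bounds. For noise with identity covariance, and with $w=\max(1,p/S)$, they are as follows.

| Setting | Threshold for $\lVert\delta\rVert^2$ |
|---|---|
| Median, worst-case noise (Theorem 1) | of order $p/n+p/S+p^{1/3}$ |
| Level $\theta\ne1/2$, worst-case noise (Theorem 2) | $\kappa_\theta\,p/\log\min(n,S,p^2)$, with $\kappa_\theta$ explicit |
| Any level, concentrated norm, equal sample sizes (Theorem 3) | of order $w+\sqrt{wp/n}$ |

The proofs draw on two existing ideas. One is to compare a finite ensemble of projections with the infinite ensemble, as in Cannings and Samworth (2017). The other is that a typical projection resembles a Gaussian scale mixture (Sudakov, 1978; Dasgupta, Hsu and Verma, 2006; Bobkov, Chistyakov and Götze, 2018).

Section 2 sets up the problem, Section 3 states the results, and Section 4 concludes. The proofs are in Appendix A.

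## 2. Methods

### 2.1. Notation and definitions

Population $k=1,2$ is the law of $\mu^{(k)}+W$ in $\mathbb R^p$, and $\delta=\mu^{(2)}-\mu^{(1)}$. We assume $P(W=0)=0$, which holds for every absolutely continuous law. Put
$$R=\|W\|,\qquad U=W/R,\qquad\Delta=\|\delta\|.$$
The training samples are independent and have sizes $n_1,n_2\ge n$.

The level $\theta\in(0,1)$ is fixed, and $\theta_*=\min(\theta,1-\theta)$. Positive constants $c,C$ depend only on $\theta$ and, in Theorem 3, on $K$. Limits are taken as $p\to\infty$, and all other quantities may depend on $p$. We write $Z$ for a standard normal variable, with distribution function $\Phi$ and density $\phi$.

### 2.2. Directional quantile classifier

Let $u_1,\dots,u_S$ be independent uniform unit vectors, independent of the data. Let $\hat Q^{(k)}(u)$ be the empirical $\theta$-quantile of the $k$th sample projected on $u$, that is, its order statistic of rank $j=j(n_k)\in[\theta n_k,\theta n_k+1]$. With $\rho(z)=z\{\theta-I(z<0)\}$, the classifier in Theorem 3 of FGV assigns $y$ to population 1 if
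$$d(y)=\sum_{s=1}^S\big[\rho\{u_s^\top y-\hat Q^{(2)}(u_s)\}-\rho\{u_s^\top y-\hat Q^{(1)}(u_s)\}\big]>0,$$
and to population 2 otherwise. Let $\mathcal E$ be the larger of its two misclassification probabilities, taken over the directions, the training data and the new observation.

The rule is invariant under translation and rescaling of the data. For $1/p\le\lambda\le1$, let $\mathcal W(\lambda)$ be the set of noise laws with
$$E\|W\|^2\le1,\qquad E\,WW^\top\preceq\lambda I.$$
For $0<a\le1$, the worst-case error is
$$\mathcal E^*=\sup\{\mathcal E:\ W\in\mathcal W(\lambda),\ \Delta^2\ge a,\ n_1,n_2\ge n\}.$$
After centring and rescaling, any noise with covariance $\Sigma$ is covered by $\lambda=\|\Sigma\|/\operatorname{tr}\Sigma$ and $a=\min(1,\Delta^2/\operatorname{tr}\Sigma)$. Matrix norms are operator norms.

A measure of dependence such as $\lambda$ is needed, although none appears in FGV. Take $\theta=1/2$, $\delta=\mathbf 1$ and $W=G+BZ\mathbf 1$, where $G\sim N(0,I)$, $B$ is Bernoulli$(1/2)$, and $G,B,Z$ are independent. The variances are bounded and $u^\top\delta$ is asymptotically standard normal. Also $E|u^\top W+x|-E|u^\top W|\ge(E|Z+x|-E|Z|)/2$ for every unit $u$. Their assumptions thus hold with $S=n$, but the Bayes error is at least $\Phi(-1/2)/2$.

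## 3. Theoretical results

### 3.1. Misclassification rate at the median

**Theorem 1.** *Let $\theta=1/2$.*

*(a) Let $W$ have any law, and let $\sigma>0$ satisfy $P(R>\sigma)\le1/4$. With $\lambda_\sigma=\|E\{WW^\top/\max(R,\sigma)^2\}\|$,*
$$\mathcal E\le P(R>\sigma)+C\max\Big(1,\frac{\sigma^2}{\Delta^2}\Big)\Big(\frac1n+\frac1S+\lambda_\sigma^{2/3}\Big).$$

*(b) Let $N=\min(n,S,\lambda^{-2/3})$. Then $\mathcal E^*\le C(aN)^{-1/2}$. Conversely, if $aN\to0$, then $\liminf\mathcal E^*\ge1/2$.*

For example, let $W$ be spherical multivariate $t$ with any fixed degrees of freedom, including the Cauchy case. Then $\lambda_\sigma\le1/p$ and $R=O_P(\sqrt p)$. The error vanishes if $n,S\to\infty$ and $\Delta^2\gg p/n+p/S+p^{1/3}$. When $n\asymp S\asymp p$, the requirement $p/\log p$ of FGV becomes $p^{1/3}$.

### 3.2. Misclassification rate at other levels

For $\theta\ne1/2$, define
$$\kappa_\theta=\max_{2\theta_*\le\alpha\le1}\frac{\{\Phi^{-1}(\theta_*/\alpha)\}^2}{\alpha}.$$

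**Theorem 2.** *Let $\theta\ne1/2$, and suppose that $M=\min(n,S,\lambda^{-2})\to\infty$.*

*(a) If $\liminf a\log M>\kappa_\theta$, then $\mathcal E^*\to0$.*

*(b) If $\limsup a\log M<\kappa_\theta$, then $\liminf\mathcal E^*>0$.*

The median is thus the only level whose worst-case threshold decays polynomially. At other levels, an observation near its class centre lies on the same side of both class quantiles in almost every direction. Such directions contribute only noise. The lower bounds in Theorems 1 and 2 remain valid if $W$ is required to have a density.

### 3.3. Optimality when the norm concentrates

Fix $K\ge2$. Let $\mathcal W_K(\lambda)$ consist of the laws in $\mathcal W(\lambda)$ with $E(R-1)^2\le K\lambda$. For centred noise before rescaling, it is enough that $\operatorname{var}(\|W\|^2)\le K\|\Sigma\|\operatorname{tr}\Sigma$. For a suitable $K$, this covers all linear transformations of independent standardised variables with bounded fourth moments.

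**Theorem 3.** *Let $\theta\in(0,1)$, $n_1=n_2=n>1/\theta_*$, and*
$$L=\min(S,1/\lambda)\,\min(a,na^2).$$

*(a) If $W\in\mathcal W_K(\lambda)$ and $\Delta^2\ge a$, then $\mathcal E\le CL^{-1/2}$.*

*(b) Suppose that $L$ is bounded. Then every rule that uses only the directions and the projected data has worst-case error over this class bounded away from zero. If $S\ge1/\lambda$, this holds for all rules.*

The DQC is therefore uniformly consistent on this class if and only if $L\to\infty$. The sample size may stay fixed, and the projected shifts may be much smaller than the sampling error of the quantiles. Equal sizes can always be arranged by discarding observations. Part (b) adapts the standard Gaussian prior argument (see Minsker et al., 2021); the new assertion is that the DQC attains this bound.

## 4. Conclusions

Under second-moment information alone, the median tolerates polynomially small values of $a$, whereas every other level has a sharp logarithmic threshold. Concentration of the norm, together with equal sample sizes, removes this difference and makes the DQC minimax optimal.

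The lower bounds in Theorems 1 and 2 concern the DQC, not arbitrary rules. As in Theorem 3 of FGV, we have used a fixed level, unit weights and directions independent of the data. Data-driven choices are not covered.

## Appendix A. Proofs of Theorems

Reversing the directions exchanges $\theta$ and $1-\theta$, so in the theorems we take $\theta\le1/2$. Let $g\sim N(0,I_p)$ be independent of everything else. We write $E_g$ and $\|\cdot\|_g$ for the expectation and the $L^2$ norm over $g$ alone, and $E_W,P_W$ for integration over $W$ alone. Put
$$F_g(x)=P_W(g^\top W\le x),\qquad H(x)=E\,\Phi(x/R),\qquad q=H^{-1}(\theta).$$

### A.1. Auxiliary lemmas

We use two published inequalities.

* The geometric Brascamp–Lieb inequality (Ball, 1989), in Gaussian form. If $v_i$ are unit vectors, $c_i>0$ and $\sum c_iv_iv_i^\top=I$, then $E\prod f_i(g^\top v_i)^{c_i}\le\prod\{Ef_i(Z)\}^{c_i}$ for $f_i\ge0$. Adding factors with $f_i=1$ shows that $\sum c_iv_iv_i^\top\preceq I$ suffices.
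* The dual form of Talagrand's transport inequality (Bobkov and Götze, 1999). For bounded measurable $f$, $E\exp[\inf_y\{f(y)+\|g-y\|^2/2\}]\le\exp Ef(g)$.

**Lemma 1.** *Let $\nu$ be a finite measure on $\mathbb R^p\setminus\{0\}$ with $\int ww^\top\|w\|^{-2}d\nu\preceq I$. For bounded measurable $\psi$,*
$$\log E_g\exp\int\psi(w,g^\top w/\|w\|)\,d\nu\le\int\log Ee^{\psi(w,Z)}\,d\nu.$$
*If $|\psi|\le1$ and $E\psi(w,Z)=0$, the right side is at most $\int E\psi(w,Z)^2d\nu$.*

*Proof.* Sample $m$ points from the normalised $\nu$, and give each the weight $\alpha\nu(\mathbb R^p)/m$, where $\alpha<1$. Almost surely, the Brascamp–Lieb condition holds for their directions when $m$ is large. Apply the inequality and let $m\to\infty$, using the strong law, Fubini's theorem and Fatou's lemma. Then let $\alpha\uparrow1$. The last claim follows from $e^x\le1+x+x^2$ on $[-1,1]$. ∎

**Lemma 2.** *Let $0<b(w)\le1$ and $E\,b(W)^2UU^\top\preceq\lambda I$. Put $r_x(g,w)=I(g^\top w\le x)-\Phi(x/\|w\|)$.*

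*(a) If $E\xi(W)^2\le1$, then $E_g\sup_x|E_W\,\xi(W)b(W)r_x(g,W)|^2\le C\lambda$.*

*(b) If $\Gamma(w)=E_g\int\chi(g,x)r_x(g,w)\,dx$, then*
$$E\,b(W)^2\Gamma(W)^2\le C\lambda\,E_g\Big(\int|\chi(g,x)|\,dx\Big)^2.$$

*Proof.* We use chaining with truncation, in the manner of Ossiander (1987). We may assume $\xi\ge0$ and $E\xi^2=1$. Let $d\nu=b^2dP_W/\lambda$ and $\omega=\sqrt\lambda\,\xi/b$, so that $\int\omega^2d\nu=1$. For a set $B$ and an interval $J$, put
$$X_B(J)=\int_B\omega(w)\{I(g^\top w\in J)-P(\|w\|Z\in J)\}\,d\nu.$$
We must bound $\sup_x|X_{\mathbb R^p}((-\infty,x])|$ in $L^2$ by a constant.

The probability measure $J\mapsto\int\omega^2P(\|w\|Z\in J)\,d\nu$ has no atoms. Take nested partitions $\mathcal J_k$ of the line into $2^k$ intervals of equal mass. For $k\ge0$, set
$$A_k=\{\omega\le2^{-k/2}\},\qquad B_k=A_k\setminus A_{k+1},\qquad X_k^*(B)=\max_{J\in\mathcal J_k}|X_B(J)|.$$
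If $B\subset A_k$ and $J\in\mathcal J_k$, Lemma 1 gives $E\exp\{\pm2^{k/2}X_B(J)\}\le e$. A union bound yields $\|X_k^*(B)\|_g\le C(k+1)2^{-k/2}$.

For each $k$, the half-line $(-\infty,x]$ is a disjoint union $J_1\cup\dots\cup J_k\cup J'$. Here $J_l\in\mathcal J_l\cup\{\emptyset\}$ does not depend on $k$, and $J'$ lies in one cell $J\in\mathcal J_k$. Since $\omega\ge0$,
$$|X_{B_k}(J')|\le|X_{B_k}(J)|+\int_{B_k}\omega P(\|w\|Z\in J)\,d\nu\le X_k^*(B_k)+2^{(1-k)/2}.$$
Use this decomposition on $B_k$ and sum over $k$, noting that $\sum_{k\ge l}X_{B_k}(J_l)=X_{A_l}(J_l)$. The set $\{\omega>1\}$ contributes at most $\int\omega^2d\nu=1$. The supremum is therefore at most
$$1+\sum_{k\ge0}\{X_k^*(A_k)+X_k^*(B_k)+2^{(1-k)/2}\},$$
which proves (a).

For (b), Fubini's theorem, Cauchy–Schwarz and (a) give $E\,\xi b\Gamma\le C\sqrt\lambda\,\|\int|\chi|dx\|_g$. Take the supremum over $\xi$. ∎

**Lemma 3.** *Put $A=(2/\theta_*)^{1/2}$ and $T=W/\max(R,1)$. Assume $P(R>A)\le\theta_*/2$ and $E\,TT^\top\preceq\lambda I$; both hold on $\mathcal W(\lambda)$. Let $\hat q(g)$ be the $j$th order statistic of $g^\top W_1,\dots,g^\top W_m$, for independent copies $W_i$ of $W$, where $|j-\theta m|\le2$. Write*
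$$\zeta=\hat q(g)-q,\qquad\Pi(h)=\exp(-cmh^2)+\exp(-ch^3/\lambda),\qquad0<h\le1.$$
*Then $|q|\le C$, and the following hold.*

*(a) $P(|\zeta|>h)\le C\Pi(h)$. There is also an event $\mathcal G$, determined by the sample, with $P(\mathcal G^c)\le Ce^{-cm}$ and $E\,\zeta^2I_{\mathcal G}\le C(m^{-1}+\lambda^{2/3})$.*

*(b) If $ER^2\le1$, then $E(1+\zeta^2)I(|\zeta|>h)\le C\Pi(h)$ and $\|\hat q\|_g^2\le Cm^{-1}\sum_i\|W_i\|^2$.*

*(c) If $E\,UU^\top\preceq\lambda I$, then $h^3$ may be replaced by $h^2$ in $\Pi(h)$.*

*Proof.* First let $\theta\le1/2$, and define $x_0\ge1$ by $\Phi(-x_0/A)=\theta/4$. Then $H(-x_0)\le\theta/2$, so $-x_0<q\le0$. Convexity of $H$ on $[q-x_0,q]$ gives $\theta-H(q-h)\ge\theta h/(2x_0)$. The density of $H$ is even and decreasing in $|x|$, so $H(q+h)-\theta$ is at least as large. By reflection, for every $\theta$ there is $c_0\in(0,1)$ such that
$$|H(q\pm h)-\theta|\ge c_0h,\qquad0<h\le1.$$

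Put $x=q-h$, $s=c_0h/8$ and $\tilde F(y)=P_W\{y^\top W\le x+s\max(R,1)\}$. Considering $R\le1$ and $R>1$ separately gives
$$E\tilde F(g)\le H(x+s)+s\le\theta-3s.$$
Chebyshev's inequality for $(g-y)^\top T$ gives $F_g(x)\le\tilde F(y)+\lambda\|g-y\|^2/s^2$ for all $y$. The transport inequality for $f=s^2\tilde F/(2\lambda)$, followed by Markov's inequality, yields
$$P\{F_g(x)>\theta-2s\}\le\exp\{-s^3/(2\lambda)\}.$$
Under (c), Lemma 1 gives $E\exp[s\{F_g(x)-H(x)\}/\lambda]\le\exp(s^2/\lambda)$. The same probability is then at most $\exp(-s^2/\lambda)$.

If $F_g(x)\le\theta-2s$ and $ms\ge2$, Hoeffding's inequality gives $P(\hat q\le x\mid g)\le e^{-2ms^2}$. If $ms<2$, the claimed bound is trivial. The upper tail follows by reflection. This proves the tail bounds.

At least $j_*=\min(j,m+1-j)\ge\max(1,\theta_*m-2)$ of the projections have modulus at least $|\hat q|$. Let $\mathcal G$ be the event that at most $3\theta_*m/4$ sample vectors have norm above $A$. Hoeffding's inequality bounds $P(\mathcal G^c)$. For $m$ above a constant, on $\mathcal G$,
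$$\hat q^4\le Cm^{-1}\sum_i(g^\top W_i)^4I(\|W_i\|\le A),$$
so $E\zeta^4I_{\mathcal G}\le C$. Integrating the tail bound over $(0,1]$ and using Cauchy–Schwarz on $\{|\zeta|>1\}$ proves (a). For bounded $m$, take $\mathcal G=\emptyset$.

For (b), $j_*\ge cm$ gives $\hat q^2\le Cm^{-1}\sum(g^\top W_i)^2$. This proves the second claim, and the first for bounded $m$. Otherwise $j_*\ge3$. With $v=E_W(g^\top W)^2$, a union bound over sets of $j_*$ indices gives $P(|\hat q|>x\mid g)\le\min\{1,(Cv/x^2)^3\}$. Hence $E\hat q^4\le CEv^2\le C$, and Cauchy–Schwarz finishes the proof. ∎

### A.2. Reduction to infinitely many directions

By symmetry it suffices to bound $P\{d(Y)\le0\}$ for $Y=\mu^{(1)}+W$. Let $\hat q_k(g)$ be the empirical quantile of the projected noise in sample $k$. Put $\zeta_k=\hat q_k-q$ and $t=g^\top\delta$. Then $d(Y)=\sum_sf(u_s)$, where
$$f(g)=\rho(g^\top W-t-\hat q_2)-\rho(g^\top W-\hat q_1)=\int_{\hat q_1}^{\hat q_2+t}\{I(g^\top W\le x)-\theta\}\,dx.\tag{A.1}$$
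Set $D=E_gf$ and $V=|t+\hat q_2-\hat q_1|$, so that $|f|\le V$. Since $f$ is positively homogeneous, $E_uf=D/E\|g\|$ and $E_uf^2\le\|V\|_g^2/p$. Chebyshev's inequality gives, on $\{D>0\}$,
$$P\{d(Y)\le0\mid Y,\text{ training data}\}\le\frac{\|V\|_g^2}{SD^2}.\tag{A.2}$$
We shall use the convex functions $\ell_r(x)=E\rho(rZ-x)$, for which $\ell_r'(x)=\Phi(x/r)-\theta$. Write $\ell=\ell_1$.

For the lower bounds, put $v_s=\sqrt p\,u_s$ and $\bar f=S^{-1}\sum f(v_s)$. We bound $P(\bar f<0)$ from below. By Fatou's lemma, we may let sample sizes tend to infinity with $p$ and $S$ fixed.

We may also use laws with atoms, including one at zero. Indeed, for independent $G\sim N(0,I)$, the vector $(1-\epsilon)W+\epsilon G/\sqrt p$ has a density and obeys the same moment bounds. The corresponding $\bar f$ converges as $\epsilon\downarrow0$. Lemma 3(b) passes to this limit when $q$ is the unique $\theta$-quantile of $RZ$.

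### A.3. Proof of Theorem 1

*Upper bounds.* Rescale so that $\sigma=1$. Here $q=0$. By Lemma 3(a), the event
$$\mathcal A=\{\|\hat q_k\|_g\le\Delta/28,\ k=1,2\}$$
fails with probability at most $Ce^{-cn}+C(n^{-1}+\lambda_\sigma^{2/3})/\Delta^2$. We work on $\mathcal A$, where $\|V\|_g\le2\Delta$.

Write $D=D_0+\Gamma$, with $D_0=E_g\{\ell_R(t+\hat q_2)-\ell_R(\hat q_1)\}$. Put $\beta=\min(\Delta,\Delta^2/R)$. Then
$$E_g\ell_R(t)-\ell_R(0)=\frac{\sqrt{R^2+\Delta^2}-R}{\sqrt{2\pi}}\ge\frac\beta7.$$
Convexity and $|\ell_R'(x)|\le\min(1,|x|/R)$ give
$$E_g\ell_R(t+\hat q_2)\ge E_g\ell_R(t)-\beta/28,\qquad E_g\ell_R(\hat q_1)\le\ell_R(0)+\beta/28.$$
Hence $D_0\ge\beta/14$.

The right side of (A.1) is 1-Lipschitz in $g^\top W$, so $|\Gamma|\le2R$. If $R\le\Delta/56$, this is at most $\beta/28$. If $R>\Delta/56$, then $R\beta\ge\Delta^2/56$. Apply Lemma 2(b) conditionally on the training data, with $b=\min(R,1)$ and $\chi$ the signed indicator of the range of integration in (A.1). It gives
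$$P(\mathcal A,\ R\le1,\ |\Gamma|>\beta/28)\le C\lambda_\sigma/\Delta^2.$$
Outside this event, on $\mathcal A\cap\{R\le1\}$, we have $D\ge\min(\Delta,\Delta^2)/28$. Now (A.2) proves (a). For the bound in (b), we may assume $aN\ge16$ and take $\sigma^2=(aN)^{1/2}$.

*Lower bound.* Suppose that $f(v)$ depends on independent $N(0,I/p)$ vectors only through their projections on $v$. Then
$$\operatorname{var}\bar f\le(1/S+1/p)\,Ef(v_1)^2.\tag{A.3}$$
The term $1/S$ accounts for the variance given the data. The mean given the data is an average, over uniform orthogonal frames, of the mean of $f$ over the $p$ frame vectors. For a fixed frame these $p$ terms are independent, so Jensen's inequality gives the term $1/p$.

Let $aN\to0$. By passing to subsequences, it suffices to treat three cases.

(i) $aS\to0$. Take $W\sim N(0,I/p)$ and $\Delta^2=a$. The projection of $\sqrt p\,\delta$ on the span of the directions has expected squared norm at most $aS$. By Jensen's inequality, even the Bayes rule based on these projections has error at least $\Phi(-\sqrt{aS}/2)\to1/2$.

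(ii) $aS$ is bounded away from zero and $a\lambda^{-2/3}\to0$. Put $h=\lambda^{1/3}$, and let $e_i$ be the coordinate vectors. Let $W=he_1$ with probability $h/4$, and $W\sim N(0,I/p)$ otherwise. Take $\delta=-\sqrt{2a}\,e_1$. After division by $\sqrt2$, this model is admissible in $\mathcal E^*$.

Let $n_1,n_2\to\infty$. Both empirical medians in direction $v$ converge to $Q$, the value $hv^\top e_1$ clipped to $[-z,z]$, where $\Phi(z)=1/\{2(1-h/4)\}$. Note that $z\ge ch$. Condition on the new observation coming from the Gaussian component, which has probability at least $3/4$. With $t=v^\top\delta$,
$$Ef=E\{\ell(Q+t)-\ell(Q)\}\le E\,\ell'(Q)t+a\le-ch\sqrt a+a,\qquad Ef^2\le2a.$$
Since $\sqrt a=o(h)$, (A.3) bounds the conditional probability of $\bar f\ge0$ by $C(1/S+1/p)/h^2$. This tends to zero, because $1/S=O(a)$ and $h^2\ge p^{-2/3}$.

(iii) $aS$ and $a\lambda^{-2/3}$ are bounded away from zero, and $an\to0$. Then $n/S\to0$ and $n/p\le n\lambda^{2/3}\to0$. Take $W\sim N(0,I/p)$, $\Delta^2=a$, $n_1=n$ and $n_2\to\infty$. The median of $n$ standard normals has density at most $C\sqrt n$ and second moment at most $C/n$. Therefore $Ef\le a/2-c/n$ and $Ef^2\le C/n$. By (A.3), $P(\bar f\ge0)\le Cn(1/S+1/p)\to0$. ∎

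### A.4. Proof of Theorem 2

Write $\kappa=\kappa_\theta$ and $\eta=M^{-1/12}$. The function $\Lambda(x,s)=E(x-sZ)_+$ satisfies $\partial_x\Lambda=\Phi(x/s)$ and $\partial_s\Lambda=\phi(x/s)$. We also use $\rho(z)=\theta z+(-z)_+$. Since $n\ge M$ and $\lambda\le M^{-1/2}$, Lemma 3(b) gives
$$E\zeta_k^2\le CM^{-1/3},\qquad E(1+\zeta_k^2)I(|\zeta_k|>\eta)\le C\exp(-cM^{1/4}).\tag{A.4}$$

*Part (a).* We first show that $q^2\le\kappa$. The function $\psi(s)=\Phi(-s^{-1/2})$, with $\psi(0)=0$, is increasing, convex on $[0,1/3]$ and concave afterwards. Its least concave majorant follows a tangent through the origin and then follows $\psi$. At each $s$ it therefore equals $\alpha\psi(s/\alpha)$ for some $\alpha\in(0,1]$. By Jensen's inequality,
$$\theta=E\psi(R^2/q^2)\le\alpha\Phi(-|q|\sqrt\alpha)$$
for some such $\alpha$. This gives $\alpha>2\theta$ and $q^2\le\kappa$.

Take any sequence of admissible models, and $\gamma\in(0,1)$ with $1/a\le(1-\gamma)(\log M)/\kappa$ eventually. Put $R'=\|W-\delta\|$. We have $R=O_P(1)$, $\Delta^2\ge\kappa/\log M$ and $\delta^\top W=O_P(\Delta\sqrt\lambda)=o_P(\Delta^2)$. Thus $R'^2-R^2=\{1+o_P(1)\}\Delta^2$. With probability tending to one, it follows that
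$$R'\ge\{1-o(1)\}\Delta,\qquad R'-R\ge2\Delta/\log M\ge6\eta.$$
Integrating only over the last $\Delta/\log M$ of the range, we obtain
$$\mathcal I:=\int_{R+3\eta}^{R'}\phi\Big(\frac{q-\eta}s\Big)ds\ge\Delta\,M^{-(1-\gamma)q^2/(2\kappa)-o(1)}.\tag{A.5}$$

Suppose first that $q^2\le\kappa/4$. Replacing both empirical quantiles by $q$ gives
$$D\ge\Lambda(q,R')-\Lambda(q,R)-E_g(|\zeta_1|+|\zeta_2|)\ge\mathcal I-O_P(M^{-1/6}),$$
while $\mathcal I\ge\Delta M^{-1/8-o(1)}$.

Suppose next that $q^2>\kappa/4$. We claim that
$$E|\hat q_1-\hat q_2|\le3h,\qquad h=M^{-1/2}\log^2M.\tag{A.6}$$
Choose a constant $r_0\in(0,1)$ with $\Phi\{-\sqrt\kappa/(2r_0)\}\le\theta/2$. From $H(q)=\theta$ we get $P(R>r_0)\ge\theta$, so $P(r_0<R\le A)\ge\theta/2$. Every interval $J\subset[q-2,q+2]$ of length $h$ therefore satisfies $P(RZ\in J,\ r_0<R\le A)\ge c_1h$.

Apply Lemma 1 with $\nu=r_0^2P_W/\lambda$ restricted to $\{r_0<R\le A\}$ and $\psi(w,z)=-I(\|w\|z\in J)$. Since $1-e^{-1}>1/2$, Markov's inequality gives
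$$P_g\{P_W(g^\top W\in J)\le c_1h/2\}\le e^{-ch/\lambda}\le e^{-c\log^2M}.$$
Cover $[q-1,q+1]$ by a grid of mesh $h$. By a union bound, (A.4) and the Dvoretzky–Kiefer–Wolfowitz inequality given $g$, the following hold except with probability $Ce^{-c\log^2M}$:

* every cell has $F_g$-mass above $c_1h/2$;
* both empirical quantiles lie in $[q-1,q+1]$;
* both empirical distribution functions are uniformly within $M^{-1/2}\log M$ of $F_g$.

The open interval between $\hat q_1$ and $\hat q_2$ then has $F_g$-mass at most $2M^{-1/2}\log M<c_1h/2$. It contains no cell, so its length is at most $2h$. Cauchy–Schwarz on the exceptional event proves (A.6).

Now replace $\hat q_1$ by $\hat q_2$ in (A.1), and use (A.4) and (A.6):
$$D\ge\Lambda(q-\eta,R')-\Lambda(q+\eta,R)-O_P(h).$$
We have $2\Phi(z)\le3\phi(z)$ for $z\le0$. So $\Lambda$ increases along the segment from $(q+\eta,R)$ to $(q-\eta,R+3\eta)$, and $D\ge\mathcal I-O_P(h)$.

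In both cases, (A.5) gives $D\ge\Delta M^{-1/2+\gamma/4}$ with probability tending to one. By (A.4), also $\|V\|_g\le2\Delta$ with probability tending to one. The bound (A.2) is then at most $4M^{-\gamma/2}$, which proves (a).

*Part (b).* Choose constants $\alpha\in(2\theta,1)$, $\varrho>0$ and $\kappa'$ such that $\alpha\varrho^2<1$ and
$$\limsup a\log M<\kappa'<q_0^2,\qquad q_0=\varrho\,\Phi^{-1}(\theta/\alpha).$$
Constants below may depend on these choices. Since $\mathcal E^*$ is nonincreasing in $a$, we may take $\Delta^2=a=\kappa'/\log M$. Let $n_1=n_2=m$. Along subsequences, we use one of two models.

(I) If $M\in\{n,S\}$, take $m=n$. Let $W\sim N(0,\varrho^2I/p)$ with probability $\alpha$, and $W=0$ otherwise.

(II) If $M=\lambda^{-2}$, put $r=\lfloor1/\lambda\rfloor$ and $l=\lceil2\theta r/\alpha\rceil$. Give mass $\theta/l$ to each of $\pm\varrho e_1,\dots,\pm\varrho e_r$, and the remaining mass to zero. Let $m\to\infty$ for fixed $p$.

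For large $p$, both models satisfy the moment bounds, and $l<r$ in (II). In both, $q\to q_0$ and $P(W=0)\ge1-\alpha$. Let bars denote averages over $v_1,\dots,v_S$. If the new observation has $W=0$, then
$$\bar f\le\theta(\bar q_1-\bar q_2-\bar t)+\overline{(t+\hat q_2)_+}.\tag{A.7}$$
By homogeneity, the last term has expectation at most $2\Lambda(q+\eta,\sqrt a)+2E(|\zeta_2|-\eta)_+$. We have $\Lambda(x,s)\le s\phi(x/s)$ for $x\le0$, and $q_0^2>\kappa'$. By (A.4), this expectation is $O(M^{-1/2-\gamma})$ for some $\gamma>0$. The central limit theorem gives $P(\bar t\ge\sqrt{a/S})\to\Phi(-1)$.

Condition on the directions. Let $\xi$ be the standardised number of zero vectors in the first noise sample. We shall find $z$ and $\tau>0$, depending only on the directions, such that
$$E(\bar q_1-z)^4\le C\tau^4,\qquad\operatorname{cov}(\bar q_1,\xi)\ge c\tau.\tag{A.8}$$
Then $\bar q_1-\bar q_2$ is symmetric, with variance at least $c\tau^2$ and fourth moment at most $C\tau^4$. The Paley–Zygmund inequality gives $P(\bar q_1-\bar q_2\le-c\tau)\ge c$.

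In (I), the joint law of $(\hat q_1(v_s),\xi)$ depends only on $n$. The projected sample comes from a fixed law with Gaussian tails and a smooth positive density near $q_0$. Its quantile has $E(\hat q_1-q_0)^4=O(n^{-2})$ and the Bahadur (1966) representation
$$\hat q_1-q_0=\frac1{nH'(q_0)}\sum_i\{\theta-I(v_s^\top W_i\le q_0)\}+o_P(n^{-1/2}).$$
Each term in braces has covariance $\theta(1-\alpha)>0$ with $I(W_i=0)$. By uniform integrability, (A.8) holds with $z=q_0$ and $\tau=n^{-1/2}$.

In (II), let $z_s<z_s'$ be the $l$th and $(l+1)$th smallest of the values $-\varrho|v_s^\top e_i|$, $i\le r$. The projected law gives mass exactly $\theta$ to $(-\infty,z_s]$. As $m\to\infty$, with probability tending to one, $\hat q_1(v_s)$ equals $z_s'$ if fewer than $j$ observations fall in this half-line, and equals $z_s$ otherwise. The standardised count and $\xi$ are asymptotically bivariate normal. They count disjoint events of probabilities $\theta$ and at least $1-\alpha$, so their correlation is at most $-c$.

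Thus (A.8) holds for large $m$, with $z=S^{-1}\sum z_s$ and $\tau=S^{-1}\sum(z_s'-z_s)$. Up to a factor tending to $\varrho$ in probability, $z_s'-z_s$ is a central spacing of $r$ independent half-normal variables. Hence $r(z_s'-z_s)$ has an exponential limit law. By Markov's inequality, with probability tending to one at least half of these spacings exceed $2\lambda/\log M$. In that event $\tau\ge\lambda/\log M$.

In both models, $\tau+\sqrt{a/S}\ge M^{-1/2-o(1)}$ with probability tending to one. The right side of (A.7) is therefore negative with probability bounded away from zero. It is independent of the new observation, and (b) follows. ∎

### A.5. Proof of Theorem 3

*Part (a).* We may assume $L\ge1$. Put $\varepsilon^2=1/n+\lambda$. Since $U=W-(R-1)U$, we have $E\,UU^\top\preceq(2+2K)\lambda I$. Lemma 3(b) and (c) give
$$E\zeta^2\le C\varepsilon^2,\qquad E\,\zeta^2\min(1,\zeta^2)\le C\varepsilon^4.\tag{A.9}$$
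Also $\sup_x|\Phi(x/R)-\Phi(x)|\le|R-1|$. Therefore Lemma 2 holds with $b=1$ and with $\Phi(x)$ in place of $\Phi(x/R)$. We obtain
$$E_g\sup_x|F_g(x)-\Phi(x)|^2\le C\lambda,\qquad|\ell'(x)|\le C\sqrt\lambda+\min(1,|x-q|).\tag{A.10}$$

By (A.1), $D=B+T+(J_2-J_1)+\Gamma$, where
$$B=E_g\{\ell(\hat q_2+t)-\ell(\hat q_2)-t\ell'(\hat q_2)\},\qquad T=E_g\,t\ell'(\hat q_2),\qquad J_k=E_g\ell(\hat q_k),$$
and Lemma 2(b) gives $E\Gamma^2\le C\lambda(\Delta^2+\varepsilon^2)$. We claim that
$$E|T|\le C\sqrt\lambda\,\Delta,\qquad E|J_2-J_1|\le C\sqrt\lambda\,\varepsilon.\tag{A.11}$$
From (A.9) and (A.10), $E|T|\le C\Delta\varepsilon$ and $E|J_k-\ell(q)|\le C\varepsilon^2$. This proves the claim when $n\lambda>1$.

Let $n\lambda\le1$, so that $n\varepsilon^2\le2$. Since $n>1/\theta_*$, we have $2\le j\le n-1$. Remove $W_i$ from one sample, and let $x_-\le x_+$ be the $(j-1)$th and $j$th order statistics of the remaining projections. The full-sample quantile is $g^\top W_i$ clipped to $[x_-,x_+]$. For $\psi$ continuously differentiable in its second argument,
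$$\psi(g,\hat q)=\psi(g,x_+)-\int_{x_-}^{x_+}\partial_x\psi(g,x)\,I(g^\top W_i\le x)\,dx.$$
Replacing the indicator by $\Phi(x)$ gives a quantity that does not depend on $W_i$. Lemma 2(b), applied to $W_i$, and the Efron–Stein inequality therefore give
$$\operatorname{var}\{E_g\psi(g,\hat q)\}\le Cn\lambda\,E\Big(\int_{x_-}^{x_+}|\partial_x\psi|\,dx\Big)^2.$$
Lemma 3 applies to $x_\pm$, so $\zeta_*=\max|x_\pm-q|$ satisfies (A.9).

For $\psi=\ell(x)$, the integral is at most $2\zeta_*\{C\sqrt\lambda+\min(1,\zeta_*)\}$. Hence $\operatorname{var}J_k\le Cn\lambda\varepsilon^4\le C\lambda\varepsilon^2$. Since $EJ_1=EJ_2$, the second half of (A.11) follows.

For $\psi=t\ell'(x)$, the integral is at most $|t|\min(1,2\zeta_*)$. Cauchy–Schwarz gives $\operatorname{var}T\le Cn\lambda\Delta^2\varepsilon^2\le C\lambda\Delta^2$. To bound $ET$, note that given $g$, $\hat q_2$ has the law of $F_g^{-1}(\upsilon)$, where $\upsilon$ is a uniform order statistic independent of $g$. Moreover
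$$|\Phi\{F_g^{-1}(\upsilon)\}-\upsilon|\le\sup_x|F_g(x)-\Phi(x)|.$$
As $E\,t(\upsilon-\theta)=0$, (A.10) gives $|ET|\le C\sqrt\lambda\,\Delta$. This completes the proof of (A.11).

It remains to bound $B$ from below. Except with probability $K\lambda$, the second sample satisfies $n^{-1}\sum(\|W_i\|-1)^2\le1$. Then $\|\hat q_2\|_g\le C$ by Lemma 3(b), so $P_g(|\hat q_2|>C_1)\le1/4$ for a constant $C_1$. Also $P_g(|t|\ge\Delta/2)>1/2$. The integrand of $B$ is nonnegative. Since $\ell''=\phi$, it is at least $c\min(t^2,|t|)$ when $|\hat q_2|\le C_1$. Thus $B\ge c\beta$, where $\beta=\min(\Delta^2,\Delta)$.

We have $\beta\ge a$ and $\Delta/\beta\le a^{-1/2}$. Markov's inequality, (A.11) and (A.2) now give
$$\mathcal E\le K\lambda+\frac{C\sqrt\lambda(\Delta+\varepsilon)}\beta+\frac{C(\Delta^2+\varepsilon^2)}{S\beta^2}\le CL^{-1/2}.$$

*Part (b).* Let $r=\lceil1/\lambda\rceil$, and let $W\sim N(0,I_r/r)$ on the first $r$ coordinates. Since $E(R-1)^2\le E(R^2-1)^2=2/r$, this law belongs to $\mathcal W_K(\lambda)$. Take class centres $\mp m/\sqrt r$, with prior $m\sim N(0,aI_r/2)$. By Chebyshev's inequality, $\Delta^2<a$ has prior probability at most $8/r$.

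Given the directions, the rule sees the data only through their projections on a subspace of $\mathbb R^r$ of dimension $k=\min(r,S)$. If $S\ge1/\lambda$, then $k=r$ and this is no restriction. After multiplication by $\sqrt r$, the noise is standard normal. The posterior mean $\hat m$ of the projected $m$ satisfies
$$E\|\hat m\|^2=\frac{k(a/2)^2}{a/2+1/(2n)}\le\frac k2\min(a,na^2)\le L.$$
The two predictive laws of the new observation are $N(\mp\hat m,s^2I_k)$, with $s\ge1$. By Jensen's inequality, the Bayes error is at least $\Phi(-\sqrt L)$. The worst-case error is therefore at least $\Phi(-\sqrt L)-8/r$.

It is also at least $\Phi(-\sqrt r/2)$, as is seen by taking a known shift with $\Delta^2=a$. When $L$ is bounded, the larger of these two bounds stays away from zero uniformly in $r$. ∎

## References

Bahadur, R. R. (1966). A note on quantiles in large samples. *Ann. Math. Statist.* 37, 577–580.

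Ball, K. (1989). Volumes of sections of cubes and related problems. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1376, 251–260.

Berrettini, M., Hennig, C. and Viroli, C. (2025). The quantile-based classifier with variable-wise parameters. *Canad. J. Statist.* 53, e11837.

Bobkov, S. G., Chistyakov, G. P. and Götze, F. (2018). Berry–Esseen bounds for typical weighted sums. *Electron. J. Probab.* 23. arXiv:1709.06848.

Bobkov, S. G. and Götze, F. (1999). Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.* 163, 1–28.

Cannings, T. I. and Samworth, R. J. (2017). Random-projection ensemble classification. *J. R. Stat. Soc. B* 79, 959–1035.

Dasgupta, S., Hsu, D. and Verma, N. (2006). A concentration theorem for projections. In *Proc. Uncertainty in Artificial Intelligence*. arXiv:1206.6813.

Farcomeni, A., Geraci, M. and Viroli, C. (2022). Directional quantile classifiers. *J. Comput. Graph. Statist.* 31, 907–916. arXiv:2009.05007.

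Hall, P. and Pham, T. (2010). Optimal properties of centroid-based classifiers for very high-dimensional data. *Ann. Statist.* 38, 1071–1093.

Hall, P., Titterington, D. M. and Xue, J.-H. (2009). Median-based classifiers for high-dimensional data. *J. Amer. Statist. Assoc.* 104, 1597–1608.

Hennig, C. and Viroli, C. (2016). Quantile-based classifiers. *Biometrika* 103, 435–446.

Minsker, S., Ndaoud, M. and Shen, Y. (2021). Minimax supervised clustering in the anisotropic Gaussian mixture model: a new take on robust interpolation. arXiv:2111.07041.

Ossiander, M. (1987). A central limit theorem under metric entropy with $L_2$ bracketing. *Ann. Probab.* 15, 897–919.

Sudakov, V. N. (1978). Typical distributions of linear functionals in finite-dimensional spaces of high dimension. *Soviet Math. Dokl.* 19, 1578–1582.
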